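# Tight Time Bounds under ETH for Non-Negative Sparse Approximation with Gaussian Peaks

Claude

*Autonomous unpublished manuscript*

This article determines, under the Exponential Time Hypothesis (ETH), how the cost of non-negative sparse approximation grows with the required accuracy when each atom is one Gaussian peak, recorded by detector channels that capture at least half of its area. The task is to find at most $k$ atoms whose $\ell_1$ residual is within $\varepsilon\|y\|_1$ of the best possible. We give an algorithm whose running time is $\exp(O(\ln^3(1/\varepsilon)))$ times a fixed polynomial in the input length, for every $k$ and with no condition on coherence. Our main result is that the exponent 3 cannot be lowered unless ETH fails. More generally, if the logarithm of the ratio between the largest and smallest widths is at most $\ln^\gamma(1/\varepsilon)$, for fixed $0<\gamma\le1$, then the optimal exponent under ETH is $2+\gamma$. The lower bound uses some peaks narrower than a channel. It holds with or without the constraint $Dx\le y$, which the algorithm meets up to a total excess of $\varepsilon\|y\|_1$.

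## I. INTRODUCTION

Non-negative sparse approximation ($k$-NNSA) asks for a vector $x\ge0$ with at most $k$ nonzero entries such that $Dx$ is close to $y$. The dictionary $D\in\mathbb R^{m\times n}$ and the signal $y\in\mathbb R^m$ are non-negative, and one may also require $Dx\le y$. In spectroscopy, $y$ is a measured spectrum and the columns of $D$, called atoms, are its candidate components.

Sparse approximation is NP-hard [2], and the usual guarantees for greedy and convex methods require dissimilar atoms [3]. The article [1] proposes a branch and bound method for $k$-NNSA that may examine about $n^k$ supports, and it presents the W[1]-hardness of the problem as evidence that this cost is unavoidable. It then studies how much of the search is saved when the atoms are built from Gaussian or Cauchy peaks. That analysis concerns one algorithm and leaves the complexity of the spectroscopic problem open.

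Several related results are known. Bhaskara, Suresh and Zadimoghaddam [4] approximate a solvable $k$-sparse non-negative system in polynomial time, but use $O(k/\varepsilon^3)$ atoms. For Gaussians with freely chosen parameters, Li and Schmidt [5] fit $k$ components with error $O(\mathrm{OPT})+\varepsilon$ in time $(k\log(1/\varepsilon))^{O(k^4)}+\tilde O(k/\varepsilon^2)$. Li, Liu and Moitra [6] obtain polynomial time by allowing extra components. Other algorithms exploit block or banded matrices [7], [8], a structure that peaks of very different widths do not have.

We consider dictionaries with one peak per atom, at least half of whose area is recorded. Let $L=\ln(1/\varepsilon)$, and let $\Gamma$ be the ratio of the largest width to the smallest. We prove two results.

- For Gaussian or Cauchy peaks, a $k$-sparse solution with additive error $\varepsilon\|y\|_1$ can be found in time $\exp(O(L^3))$ times a fixed polynomial. For Gaussian peaks the first factor improves to
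$$\exp\big(O(L^2\min\{L,\ln(\Gamma L)\})\big).$$
- Assume ETH and fix $0<\gamma\le1$. For Gaussian dictionaries with $\ln\Gamma\le L^\gamma$, the resulting exponent $2+\gamma$ cannot be replaced by any smaller constant.

The exponents have a simple interpretation. A bounded analytic function known to accuracy $\varepsilon$ on an interval carries about $L^2$ bits [9], and so does a cluster of overlapping peaks of similar width. The algorithm needs to track only $O(L)$ scales at any one place. The lower bound shows that, up to powers of $\ln L$, all these scales can carry independent information simultaneously.

The algorithm is assembled from standard tools: multipole-type expansions [10], shifted grids [11], [12], and dynamic programming over a branch decomposition of a matrix [13]. Lower bounds for such dynamic programs are known for integer programming [14], where the reduction can choose the matrix entries freely. Here it can choose only one centre and one width per column. Our main contribution is a reduction that works under this restriction. Its central step, Lemma III.4, separates many superimposed scales without compounding the loss of precision from one scale to the next.

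Section II presents and analyzes the algorithm. Section III proves the lower bound and discusses the limits of both results. Section IV concludes.

## NOTATION

The $j$th column of $D$ is $d_j$, the $i$th unit vector is $e_i$, and $v_+$ is the positive part of $v$. Vector inequalities are elementwise. A dyadic interval has the form $[z2^l,(z+1)2^l)$ with $z,l\in\mathbb Z$. We assume $m\ge2$ and $0<\varepsilon\le1/10$.

## II. THE ALGORITHM

We begin with the problem and the class of dictionaries.

**Definition 1.** Given $D\ge0$, $y\ge0$, $k$, and a ceiling $u\in[0,\infty]^m$, let OPT be the minimum of $\|y-Dx\|_1$ subject to $x\ge0$, $\|x\|_0\le k$ and $Dx\le u$. An *$\varepsilon$-solution* is a vector $x\ge0$ with $\|x\|_0\le k$ such that
$$\|y-Dx\|_1\le \mathrm{OPT}+\varepsilon\|y\|_1,\qquad \|(Dx-u)_+\|_1\le\varepsilon\|y\|_1 .$$

The choice $u=y$ gives the one-sided problem of [1], and $u=\infty$ removes the constraint.

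**Definition 2.** Fix a constant $A\ge1$. A *peak* with centre $\mu$ and width $\sigma$ is a probability density $f$ such that
$$|f^{(l)}(t)|\le \frac{l!\,A^{l+1}\sigma}{(\sigma+|t-\mu|)^{l+2}}\qquad(l\ge0,\ t\in\mathbb R). \tag{1}$$
A *peak dictionary* consists of $m$ consecutive bounded intervals, called *channels*, and peaks $f_1,\dots,f_n$. The entry $D_{ij}$ is the integral of $f_j$ over channel $i$. We require $\|d_j\|_1\ge1/2$.

The Gaussian density proportional to $e^{-(t-\mu)^2/\sigma^2}$ and the Cauchy density proportional to $1/(\sigma^2+(t-\mu)^2)$ satisfy (1) with an absolute $A$. This follows from Cauchy's estimate on the disc of radius $(\sigma+|t-\mu|)/4$ about $t$. All input data, including centres, widths and channel endpoints, are rational. We allow any shape whose Taylor coefficients can be computed to a given number of bits in polynomial time.

Scale so that $\|y\|_1=1$. Put $\delta=c\varepsilon^2$ for a small constant $c$, and let $N$ be the least odd integer above $8/\varepsilon$. Choose $\kappa\ge1$ so that each peak has mass at most $\delta/2$ outside $\mu\pm\kappa\sigma$. We can take $\kappa=O(1/\delta)$ in general and $\kappa=O(\sqrt L)$ for Gaussians.

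The *reach* of atom $j$ is $[\mu_j-2\kappa\sigma_j,\mu_j+2\kappa\sigma_j]$. Let $\ell_j$ be the power of two in $(4N\kappa\sigma_j,8N\kappa\sigma_j]$. We scale the axis beforehand so that all channels and reaches lie in $[0,1)$ and all $\ell_j\le1$.

**Algorithm 1.** Translate the instance by each of $0,1/N,\dots,(N-1)/N$ in turn and perform the following steps. Return the vector $x$ of the cheapest labelling found.

1) Discard each atom $j$ whose reach contains a multiple of $\ell_j$.

2) For each remaining atom, partition the line into the maximal dyadic intervals $J$ with
$$2A|J|\le\sigma_j+\operatorname{dist}(\mu_j,J). \tag{2}$$
On each such $J$ that meets $[\mu_j-\kappa\sigma_j,\mu_j+\kappa\sigma_j]$, replace $f_j$ by its Taylor polynomial of degree less than $q=O(L)$, with rounded coefficients. Elsewhere replace it by zero. Call the result $\hat f_j$, and let $\hat D$ be the matrix of channel integrals.

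3) Call the rows and the remaining columns *items*. For a set $X$ of items define
$$\phi_X(x)=\hat Dx_X-(\hat Dx)_X ,$$
where the subscript sets coordinates outside $X$ to zero. Build the binary tree of Lemma II.3, whose leaves are the items. Identify each node with the set of items below it, and let $H$ be the depth.

4) Put $\tau=\delta/(m+n)$ and $\eta=\delta/(H+1)$. Allow the following labels.
   - At column $j$: the vectors $x_j\hat d_j$ with $x_j\in\tau\mathbb Z\cap[0,4]$.
   - At row $i$: the vectors $-z_ie_i$ with $z_i\in\tau\mathbb Z\cap[0,\min(2,u_i)]$.
   - At the root: only $0$.
   - At any other node $X$: a finite set containing a point within $\ell_1$ distance $\eta\|v\|_1+\tau$ of each $v$ in the image of $\phi_X$ with $\|v\|_1\le16$.

5) The *mismatch* at an internal node is the $\ell_1$ distance between its label and the sum of its children's labels. Let $M$ be the total mismatch. By dynamic programming, minimize the cost $\|y-z\|_1+4M/\varepsilon$ over labellings with $\|x\|_0\le k$.

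### A. Proof Of Near-Optimality

**Theorem II.1.** For every peak dictionary, Algorithm 1 returns an $\varepsilon$-solution.

*Proof.* By (1) and (2), the Taylor remainder at $t$ is $O(2^{-q}\sigma_j/(\sigma_j+|t-\mu_j|)^2)$, which has integral $O(2^{-q})$. A suitable $q=O(L)$ therefore gives $\|d_j-\hat d_j\|_1\le\delta$. Note also that $\hat f_j$ vanishes outside its reach.

Let $x^*$ be optimal. Since $0$ is feasible, $\mathrm{OPT}\le1$ and $\|Dx^*\|_1\le2$. The $\ell_1$ norm is additive on non-negative vectors, as exploited in [1], so $\sum_jx_j^*\|d_j\|_1\le2$ and $\|x^*\|_1\le4$.

Because $N$ is odd, the $N$ shifts are, modulo $\ell_j$, the $N$ multiples of $\ell_j/N$. The reach of atom $j$ is shorter than $\ell_j/N$, so the atom is discarded for at most one shift. Some shift thus removes mass at most $2/N\le\varepsilon/4$ from $Dx^*$. The remaining vector $x^\circ$ is feasible and has residual at most $\mathrm{OPT}+\varepsilon/4$.

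For this shift, label the leaves by rounding $x^\circ$ and $z=Dx^\circ$ down. Label every other node $X$ by its approximation to $\phi_X(x^\circ)$. The map $\phi_X$ is additive over disjoint sets and vanishes at the root. Nodes at one depth are disjoint, so their values $\|\phi_X(x^\circ)\|_1$ sum to at most $2\sum_jx_j^\circ\|\hat d_j\|_1\le16$. The labels therefore differ from the vectors $\phi_X(x^\circ)$ by a total of at most
$$16\eta(H+1)+O(\tau(m+n))+4\delta=O(\delta).$$
Each difference enters at most two mismatches. For small $c$, the cost of this labelling is at most $\mathrm{OPT}+\varepsilon/4+O(\delta/\varepsilon)\le\mathrm{OPT}+\varepsilon/2$.

The returned labelling costs no more, so it has $M\le\varepsilon/2$ and $\|z\|_1\le3$. Telescoping over the tree gives $\|\hat Dx-z\|_1\le M$. Hence $\|x\|_1/2\le\|Dx\|_1\le4+\delta\|x\|_1$, which gives $\|x\|_1\le16$ and
$$\|Dx-z\|_1\le M+16\delta\le M+\varepsilon/2\le\varepsilon .$$
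It follows that $\|y-Dx\|_1\le\|y-z\|_1+M+\varepsilon/2\le\mathrm{OPT}+\varepsilon$. The ceiling condition follows from $z\le u$. ∎

### B. Algorithm Time Complexity

Put $B=\min\{L,\ln(\Gamma L)\}$ if all peaks are Gaussian, and $B=L$ otherwise.

**Theorem II.2.** On a peak dictionary, Algorithm 1 runs in time $\exp(O(L^2B))$ times a fixed polynomial in the input length.

The bound depends on the choice of tree.

**Lemma II.3.** In polynomial time one can build a binary tree on the items with depth $O(\log(m+n))$ and with $\operatorname{rank}\phi_X=O(LB)$ at every node.

*Proof.* Attach column $j$ to the dyadic interval $I_j\ni\mu_j$ with $\sigma_j/2<|I_j|\le\sigma_j$. For a dyadic interval $I$, consider any set $X$ consisting of the rows whose channel midpoints lie in $I$, the columns with $I_j\subsetneq I$, and some of the columns with $I_j=I$. Start from $I=[0,2)$, split off the columns attached to $I$ one at a time, and then halve $I$. Omitting empty sets, we obtain a binary tree whose nodes are such sets or single items. A single item has rank at most one.

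On all but at most two channels, $\phi_X(x)$ is the channel integral of
$$\sum_{j\in X}x_j\hat f_j\mathbf 1_{\mathbb R\setminus I}-\sum_{j\notin X}x_j\hat f_j\mathbf 1_I . \tag{3}$$
Consider a nonzero term. If $j\notin X$ and $\mu_j\in I$, then $\sigma_j\ge|I|$. In every other case, each point where the term is nonzero is separated from $\mu_j$ by an endpoint of $I$. That endpoint lies in the reach of $j$, so step 1 gives $|I|<\ell_j\le8N\kappa\sigma_j$. Also, $\sigma_j<2|I|$ whenever $j\in X$. Put
$$\sigma^-=\max\{\sigma_{\min},|I|/(8N\kappa)\},\qquad \sigma^+=4\kappa\min\{\sigma_{\max},|I|\}.$$
In all cases $\sigma_j\ge\sigma^-$, and the term is supported within distance $\sigma^+$ of $\partial I$.

Partition the line into the maximal dyadic intervals $J$ with $2A|J|\le\max\{\sigma^-,\operatorname{dist}(J,\partial I)\}$, and cut these at $\partial I$. By (2) and the preceding cases, every term of (3) is a polynomial of degree less than $q$ on every piece. By maximality, the number of pieces within distance $\sigma^+$ of $\partial I$ is $O(\ln(2+\sigma^+/\sigma^-))$. Since $\sigma^+/\sigma^-\le4\kappa\min\{\Gamma,8N\kappa\}$, this number is $O(B)$. Thus $\operatorname{rank}\phi_X=O(qB)$.

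We balance the tree by the usual argument, which at most doubles the ranks (compare [15]). Every new node will be an old node $X$ or a difference $X\setminus Y$ of nested old nodes, for which $\phi_{X\setminus Y}=\phi_X-\phi_Y$.

An old node $X$ with $g\ge2$ items has a descendant $Y$ with between $g/3$ and $2g/3$ items. Split it into $Y$ and $X\setminus Y$. For a difference $X\setminus Y$ with $g\ge2$ items, let $Z$ be the lowest node on the path from $X$ to $Y$ with $|X\setminus Z|\le g/2$. Let $Z'$ be its child on the path and $Z''$ its other child. Two splits produce $X\setminus Z$, $Z'\setminus Y$ and $Z''$. The first two have at most $g/2$ items, and the third is an old node. Sizes therefore fall by a factor of $2/3$ within three splits. ∎

*Proof of Theorem II.2.* Awerbuch and Kleinberg [16] show that, given a compact set spanning an $R$-dimensional space, polynomially many linear optimizations find $R$ of its points that express every other point with coefficients in $[-2,2]$. Apply this to the unit $\ell_1$ ball of the image of $\phi_X$, where $R=O(LB)$.

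Take combinations of these points with coefficients in $(\eta/R)\mathbb Z\cap[-3,3]$, scale them by each power of two between $\tau$ and 16, and include $0$. This is a valid label set of size $O(\log(1/\tau))(7R/\eta)^R$.

The dynamic program stores the least cost for each node, label and number of atoms used. Its time is polynomial in the input length, $1/\varepsilon$ and the size of the label sets. Finally,
$$R\ln(7R/\eta)=O\big(LB(L+\ln\ln(m+n))\big).$$
If $\ln\ln(m+n)\le L$, this is $O(L^2B)$. Otherwise it is $O((\ln\ln(m+n))^3)$, which contributes a factor $(m+n)^{o(1)}$. ∎

## III. PERFORMANCE LIMITS

We use ETH in the form given by the sparsification lemma [17]: for some constant $C$, satisfiability of 3-CNF formulas with $n_0$ variables and at most $Cn_0$ clauses cannot be decided in deterministic time $2^{o(n_0)}$.

**Theorem III.1.** Assume ETH, and fix $0<\beta<\gamma\le1$. No deterministic algorithm finds $\varepsilon$-solutions for all Gaussian peak dictionaries with $\ln\Gamma\le L^\gamma$ in time $\exp(O(L^{2+\gamma-\beta}))$ times a polynomial in the input length. This holds for channels of equal length, for both $u=y$ and $u=\infty$, and with $\ell_1$ replaced by $\ell_p$ for any fixed $p>0$.

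The theorem follows from the next lemma, whose proof occupies subsections A to C.

**Lemma III.2.** Let $a$ be a sufficiently large integer, let $1\le h<a$, and put $\Lambda=\lceil\log_2a\rceil$ and $V=2^{\lceil a\Lambda^{9/2}\rceil}$. Take a 3-CNF formula with at most $a^2h$ variables and at most $a^4$ clauses. In time $\exp(O(a\Lambda^4))$ one can construct a Gaussian peak dictionary with unit channels and $\ln\Gamma=O(h\Lambda^4)$, a signal $0\le y\le2V^5$, and an integer $k$ with the following properties.

1) If the formula is satisfiable, some $k$-sparse $x\ge0$ has $0\le y-Dx\le V^{-2}$.
2) Otherwise, every $k$-sparse $x\ge0$ has $\|y-Dx\|_\infty>V^{-1}$.

*Proof of Theorem III.1.* Put $\gamma'=\gamma-\beta/2$, $a=\lceil n_0^{1/(2+\gamma')}\rceil$, $h=\lceil a^{\gamma'}\rceil$ and $\varepsilon=V^{-7}$. Then $L=\Theta(a\Lambda^{9/2})$, and $\ln\Gamma\le L^\gamma$ for large $n_0$.

Since $m=V^{o(1)}$, the $\ell_p$ and $\ell_\infty$ norms differ by a factor $V^{o(1)}$. For a satisfiable formula, an $\varepsilon$-solution therefore has $\ell_\infty$ residual at most $V^{-2+o(1)}$. For an unsatisfiable formula its residual exceeds $V^{-1}$. The supposed algorithm would decide satisfiability in time $\exp(a^{2+\gamma-\beta}\Lambda^{O(1)})=2^{o(n_0)}$. ∎

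### A. Bounds For Overlapping Peaks

Call a quantity *moderate* if its absolute value is at most $\exp(O(a\Lambda^4))$. Call it *negligible*, written $\mathrm{negl}$, if its absolute value is at most $\exp(-\Omega(a\Lambda^5))$. All implied constants are absolute. A moderate quantity is at most $V^{o(1)}$, and a negligible quantity stays negligible when multiplied by a fixed power of $V$. Set
$$q=a\Lambda,\quad s=a^{-3},\quad T=2\lceil\sqrt a\rceil\Lambda^2,\quad \rho=a^3T2^{\Lambda^4},\quad \sigma_j=\rho^{h+2-j}.$$

Let $m$ be $T\sigma_1$ times the number of clauses. For each *level* $j=1,\dots,h+1$, divide $[0,m)$ into *cells* of length $T\sigma_j$. A cell $C$ of level $j$ with midpoint $\mu_C$ carries the $a$ *wide peaks*
$$g_{C,i}(t)=\exp\big(-((t-\mu_C)/\sigma_j-is)^2\big),\qquad 1\le i\le a .$$
We leave peaks unnormalized, since rescaling a column does not affect sparsity. Both $m$ and the number of wide peaks are moderate.

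Given real weights $w_{C,i}$, let $F_j$ be the weighted sum of the peaks of level $j$, and let $F=\sum_jF_j$. Define $F_{<j}$, $F_{\le j}$ and $F_{>j}$ as the corresponding partial sums. When $\|w\|_\infty\le1$, the following facts hold.

- **(F1)** On any interval of length $a^2\sigma_j$, the function $F_{<j}$ is within a negligible distance of a polynomial of degree less than $q$. Indeed, Cauchy's estimate bounds the Taylor remainder of each peak by $e(a^2/\rho)^q$. This includes $j=h+2$, where $\sigma_j=1$ and $F_{<j}=F$.
- **(F2)** Say that a cell of level $j$ is *near* $p$ if $|\mu_C-p|\le\Lambda T\sigma_j$. At most $2\Lambda+1$ cells of level $j$ are near $p$. The others contribute negligibly within distance $\sigma_j$ of $p$.
- **(F3)** For $j\le h+1$, every multiple of $s\sigma_j$ is an integer and a multiple of the cell length of every finer level.

A *run* of level $j$ consists of $4a\Lambda^2$ consecutive multiples of $s\sigma_j$. We first separate one level from the coarser ones.

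**Lemma III.3.** There is $K=\exp(O(a\Lambda^3))$ with the following property. Let $\|w\|_\infty\le1$, let $Q$ be a run of level $j$ starting at $p$, and let $E=\max_Q|F_{\le j}|$. Then:

1) $e^{-d^2}\|w_C\|_\infty\le KE+\mathrm{negl}$ for each cell $C$ of level $j$ near $p$, where $d=|\mu_C-p|/\sigma_j$;
2) $|F_{<j}(t)|\le KE+\mathrm{negl}$ whenever $|t-p|\le T\sigma_j$.

*Proof.* Change coordinates so that $p=0$ and $\sigma_j=1$. The near cells contribute $\sum_\mu\xi_\mu e^{-(t-\mu)^2}$, where $\mu\in s\mathbb Z$ and $\xi$ lists their weights.

Apply the $q$th forward difference $\Delta^q$ with step $s$ to $F_{\le j}$. By (F1) and (F2), the coarser levels and the other cells leave a negligible remainder. In the near cells, $\xi$ is replaced by $\xi'=\Delta^q\xi$. This sequence is supported on disjoint clusters of $a+q$ points, one within distance $qs$ of each near midpoint. The total number $\nu$ of cluster points is at most $3a\Lambda^2$.

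Multiplication by $e^{t^2}$ turns Gaussians of equal width into exponentials, a standard device in Prony-type methods (see [18]). Put $\zeta_\mu=e^{2\mu s}$. Evaluating at $t=ls$ gives
$$\Big|\sum_\mu\xi'_\mu e^{-\mu^2}\zeta_\mu^{\,l}\Big|\le2^{q+1}E+\mathrm{negl},\qquad 0\le l<\nu .$$
The nodes $\zeta_\mu$ lie in $[1/2,2]$ and are at least $s$ apart. The absolute coefficients of each Lagrange basis polynomial for these nodes thus sum to at most $(3/s)^\nu$. Consequently
$$|\xi'_\mu|e^{-\mu^2}\le2^{q+1}(3/s)^\nu E+\mathrm{negl}.$$
On the cluster of $C$ we have $|\mu^2-d^2|\le1$. The weights of $C$ are recovered from this cluster by $q$ partial summations, each of which costs a factor of at most $a+q$. This proves the first claim.

On $Q$, each peak of a near cell is at most $e^{1-d^2}$. The first claim therefore bounds $|F_j|$ on $Q$, and hence $|F_{<j}|$ on $Q$, by $\exp(O(a\Lambda^3))E+\mathrm{negl}$. Extrapolating the polynomial in (F1) from $q$ points of $Q$ to $[-T,T]$ costs a factor of at most $q(2T/s)^q$. Enlarging $K$ proves the second claim. ∎

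Removing the finer levels one after another could lose a factor $K^h$, which would erase the benefit of having many levels. We avoid this loss using (F3). A run meets the finer levels only at cell endpoints, where their peaks are much smaller than $1/K$.

In every cell of level $j$, fix $2a$ intervals of length $\sigma_j/a$, called *slots*. Place them at distance at least $\sigma_j/a$ from one another and from the ends of the cell.

**Lemma III.4.** Let $J$ be a slot of a cell $C$ of level $j$. Let $\psi(w)$ be a linear combination of the weights of $C$, the weights of the adjacent cells of level $j$, and values $F_{<j}(t)$ with $t\in C$. Suppose its absolute coefficients have a moderate sum. Then in moderate time one can compute a functional $\lambda(F)=\sum_{t\in J\cap\mathbb Z}\lambda_tF(t)$, with $\sum_t|\lambda_t|$ moderate, such that
$$|\psi(w)-\lambda(F)|\le\mathrm{negl}\cdot\|w\|_\infty\quad\text{for all }w .$$

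We call $\lambda$ a *reader* for $\psi$ in $J$.

*Proof.* Suppose first that $\|w\|_\infty\le1$, and put $E_J=\max_{J\cap\mathbb Z}|F|$. Call a cell $C'$ of any level $l$ *inner* if $[\mu_{C'}-\sigma_l,\mu_{C'}+\sigma_l]\subseteq J$. Let $U$ be the largest absolute weight in an inner cell, or zero if there is none. Call a run of level $l$ *deep* if its distance from the complement of $J$ is at least $\sigma_l/(4a)$.

Let $t$ belong to a deep run of level $l$. Every finer cell near $t$ is inner, because $(\Lambda T+1)/\rho\le1/(4a)$. By (F3), each peak of such a cell is at most $e^{-(T/2-1)^2}$ at $t$. There are at most $a^2(2\Lambda+1)$ of these peaks, and the other finer peaks contribute negligibly. Hence
$$|F_{\le l}(t)|\le E_J+e^{-T^2/5}U+\mathrm{negl}. \tag{4}$$

For an inner cell, the run of its own level that starts at its midpoint is deep. Apply Lemma III.3 to this run with $d=0$, and take the maximum over inner cells of all levels. We obtain
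$$U\le KE_J+Ke^{-T^2/5}U+\mathrm{negl}.$$
Since $T^2\ge4a\Lambda^4$ and $\ln K=O(a\Lambda^3)$, we have $Ke^{-T^2/5}\le1/2$. Thus $U\le2KE_J+\mathrm{negl}$, and the right side of (4) is at most $2E_J+\mathrm{negl}$.

The middle half of $J$ contains a deep run of level $j$. Apply both parts of Lemma III.3 to it. For $C$ and its neighbours, $d\le2T$, so $e^{d^2}$ is moderate. By homogeneity, all $w$ satisfy
$$|\psi(w)|\le K'E_J+\eta'\|w\|_\infty ,$$
with $K'$ moderate and $\eta'$ negligible.

Regard $\psi$ as a functional on the space of pairs $(F|_{J\cap\mathbb Z},w)$, with norm $K'\|\cdot\|_\infty+\eta'\|\cdot\|_\infty$. The Hahn–Banach theorem gives $\psi(w)=\lambda(F)+\langle\lambda',w\rangle$ with $\|\lambda\|_1\le K'$ and $\|\lambda'\|_1\le\eta'$. Finding such a $\lambda$ is a linear program of moderate size. We may round its data and solution to multiples of $2^{-a\Lambda^6}$, allowing a further negligible error. ∎

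### B. Encoding A Formula

A *test* is a condition $\psi(w)\in S$, where $\psi$ is a linear form and $S$ is a finite set. Levels $1,\dots,h$ hold the *data weights*, and we write $G=F_{\le h}$. Let
$$S_0=\{1+b2^{-a}: b=0,\dots,2^a-1\}.$$
An element of $S_0$ stores $a$ bits. Assign each variable its own triple consisting of a level $j\le h$, an index $i\le a$ and a bit position. The intended solution stores that variable in $w_{C,i}$ for every cell $C$ of level $j$.

We impose three kinds of *long tests*.

1) For each data weight, $w_{C,i}\in S_0$.
2) For each data cell $C$ with a right neighbour $C'$, and each $i$, $w_{C,i}-w_{C',i}\in\{0\}$.
3) For the $c$th clause, choose weights $w',w'',w'''$ that store its three variables, in cells contained in the $c$th cell of level 1. Require $w'+2^aw''+4^aw'''$ to equal the value of some triple in $S_0^3$ that satisfies the clause.

Distinct triples in $S_0^3$ give values at least $2^{-a}$ apart. The long tests can therefore hold simultaneously exactly when the formula is satisfiable.

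Give each test of the first two kinds a reader in its own slot of $C$. For a clause test, take the corresponding combination of readers for its three weights. Setting the weights of level $h+1$ to zero in Lemma III.4 shows that each of these readers $\lambda$ computes its form from $G$.

Group the tests of the first two kinds by level, and put the clause tests in one further group. There are $h+1\le a$ groups. Within a group, the intervals spanned by the readers are at distance at least $\sigma_h/a\ge3T\sigma_{h+1}$ from one another and from the ends of $[0,m)$.

Readers in different groups may overlap, whereas the final construction needs disjoint ones. We therefore use level $h+1$ to hold running sums. Number its cells from left to right. For group $i$, let $v_z$ be the $i$th weight of cell $z$; we call these the *carry weights*. Choose $0<\omega\le1$, with $1/\omega$ moderate, so that every long reader satisfies
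$$\omega\sum_t|\lambda_tG(t)|\le1\quad\text{whenever all data weights lie in }[0,3]. \tag{5}$$

Suppose a long test in group $i$ has set $S$, and its reader $\lambda$ spans cells $z_1,\dots,z_2$. Let $\lambda^{(z)}$ be the part of $\lambda$ in cell $z$. Replace the test by the *short tests*
$$v_{z+1}-v_z-\omega\lambda^{(z)}(G)\in\{0\}\quad(z_1\le z\le z_2),\qquad v_{z_2+1}\in2+\omega S. \tag{6}$$
For every carry weight that does not occur as $v_{z+1}$ in one of these recurrences, add a short test setting it to 2. In particular, this sets each $v_{z_1}$ to 2.

Assign the $z$th recurrence to cell $z$, and assign a test on a single carry weight to that weight's cell. Each cell receives at most $2a$ short tests. Lemma III.4, with $j=h+1$, gives each of them a reader of $F$ in its own slot.

### C. Constructing The Dictionary

We first rewrite the reader of a short test in terms of the integrals $\bar F_l$ of $F$ over unit channels.

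For a polynomial of degree less than $q$, the value at an integer $t$ is a combination of its integrals over the next $q$ channels, with coefficients at most $q^{O(q)}$ in absolute value. To see this, interpolate its primitive at $t,\dots,t+q$ and differentiate. By (F1), the same formula computes $F(t)$ up to $\mathrm{negl}\cdot\|w\|_\infty$.

The reader thus becomes a combination of the $\bar F_l$ over a block of consecutive channels. Pad the block if necessary and number it $0,\dots,r$, with $r\ge q$ even. Reserve channel $r+1$ as well. Different blocks are disjoint and non-adjacent, since slots are at least $\rho/a$ apart.

Again by (F1),
$$\sum_{p=0}^{r-q}\sum_{l=0}^q(-1)^{p+l}\binom ql\bar F_{p+l}$$
is at most $\mathrm{negl}\cdot\|w\|_\infty$ in absolute value. Its coefficient on $\bar F_l$ has sign $(-1)^l$ and magnitude between 1 and $2^q$. Adding a large moderate multiple of this expression puts the reader in the form
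$$\sum_{l=0}^r(-1)^lc_l\bar F_l,\qquad\text{with each }c_l\ge1\text{ moderate}. \tag{7}$$

For this short test, with set $S$, introduce the following vectors and targets.

- For $1\le l\le r$, a *link* $e_{l-1}/c_{l-1}+e_l/c_l$.
- For each $b\in S$, a *selector* $(V-b)e_r/c_r+V^5e_{r+1}$.
- The targets $V/c_0$ in channel $0$, $2V/c_l$ in channels $1\le l\le r$, and $V^5$ in channel $r+1$.

Each channel $i$ not used by any test receives a *filler* $e_i$ and the target $V$. Let $y$ be the vector of targets with $V^{-3}$ added to every entry.

We realize all these vectors by Gaussians of width $1/a$. A filler is centred in its channel. A link or selector has two adjacent positive entries, whose ratio lies in $[V^{-6},V^6]$. A Gaussian divides its mass between the two sides of their common boundary in this ratio when its centre is displaced by a suitable amount $O(\sqrt{\ln V}/a)<1/2$. A sufficiently accurate rational centre is found by bisection.

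In each case, a fraction $e^{-\Omega(a^2)}$ of the mass falls in other channels. The rescaled atom therefore differs from the intended vector by a negligible fraction of its mass. All solutions considered below have total mass at most $V^6$, so the combined error is negligible.

The dictionary consists of the wide peaks, links, fillers and selectors. Every atom has at least half its area in $[0,m)$, and $\Gamma=a\rho^{h+1}$. Let $k$ be the number of wide peaks, links and fillers, plus the number of short tests. The construction takes moderate time.

With link weights $\alpha_l$ and selector weights $\theta_b$, meeting the targets of one test means
$$\begin{aligned}
c_0\bar F_0+\alpha_1&=V,\\
c_l\bar F_l+\alpha_l+\alpha_{l+1}&=2V\qquad(0<l<r),\\
c_r\bar F_r+\alpha_r+\textstyle\sum_b\theta_b(V-b)&=2V,\\
\bar F_{r+1}+V^5\textstyle\sum_b\theta_b&=V^5 .
\end{aligned} \tag{8}$$
The alternating sum of the first $r+1$ equations is
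$$\sum_{l=0}^r(-1)^lc_l\bar F_l=\sum_b\theta_bb+V\Big(1-\sum_b\theta_b\Big). \tag{9}$$

*Proof of Lemma III.2.* Suppose the formula is satisfiable. Store a satisfying assignment in the data weights. Define the carry weights by the recurrences in (6), giving all other carry weights the value 2. By (5), they lie in $[1,3]$. For each short test, the expression (7) is then within a negligible distance of some $b\in S$.

Use only that selector, with weight $1-\bar F_{r+1}V^{-5}$. Determine the link weights from the first $r$ equations of (8), and give each filler the weight $V-\bar F_i$. The link and filler weights differ from $V$ by moderate amounts, so they are positive.

Every equation now holds except possibly the one for channel $r$. By (9), its error is at most $V^{-4+o(1)}$. The offset $V^{-3}$ in $y$ gives $0\le y-Dx\le V^{-2}$, and exactly $k$ atoms are used.

Conversely, suppose a $k$-sparse $x\ge0$ has $\|y-Dx\|_\infty\le V^{-1}$. Write $\approx$ for equality up to $V^{-1+o(1)}$. This relation is preserved by linear combinations with a moderate sum of absolute coefficients.

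Each wide peak has integral at least $1/2$ over both channels adjacent to its centre. At least one of them has target at most $2V$. Non-negativity therefore gives $\|w\|_\infty\le5V$. All reader errors remain negligible, and $\bar F_l\le V^{1+o(1)}$.

The last equation of (8) now gives $|1-\sum_b\theta_b|\le V^{-4+o(1)}$. Every short test thus uses at least one selector. By (9), its linear form satisfies
$$\psi(w)\approx\sum_b\theta_bb , \tag{10}$$
so $\psi(w)$ lies approximately in the convex hull of its set. In particular, every short test with a one-point set holds approximately.

Summing the recurrences in (6) shows that the form of each long test also lies approximately in the convex hull of its set. Hence all data weights lie in $[1-o(1),2+o(1)]$. By (5), all carry weights lie in $[1-o(1),3+o(1)]$. Every $\bar F_l$ is therefore moderate. The equations (8) and the filler targets then force all link and filler weights to be within a moderate distance of $V$.

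We have shown that every wide peak, link and filler has positive weight. The bound $\|x\|_0\le k$ leaves exactly one selector for each short test. By (10) and (6), the form of every test, short or long, is now approximately an element of its set.

Round the data weights to $S_0$. The errors are at most $V^{-1+o(1)}$, which is far below $2^{-a}$ even after multiplication by $4^a$. The rounded weights therefore satisfy all long tests exactly, and the formula is satisfiable. ∎

### D. Possible Pitfalls

The guarantee of Algorithm 1 concerns the residual. In a coherent dictionary, it need not identify the atoms that generated the signal.

The ceiling is met only approximately. If every $u_i\ge b\|y\|_1$ for some $0<b\le1$, one can run the algorithm with accuracy $\varepsilon b$ and divide its output by $1+\varepsilon$. The result satisfies $Dx\le u$ exactly and has residual at most $\mathrm{OPT}+4\varepsilon\|y\|_1$.

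Atoms made of several distant peaks, such as those in the experiments of [1], are not covered. Already with three peaks per atom, no comparable scheme exists unless P = NP. Petrank [19] showed that, for some $c>0$, it is NP-hard to distinguish three-dimensional matching instances with a perfect matching from those in which every matching misses at least $cm$ of the $m$ elements. Take one channel per element, an atom of three very narrow peaks per triple, $y=\mathbf 1$ and $k=m/3$. If $k$ triples miss $g$ elements, deleting at most $g$ of them leaves a matching that misses at most $3g$. The optimal relative residual is thus $o(1)$ in the first case and at least $c/3-o(1)$ in the second.

Finally, the lower bound uses a prescribed dictionary whose narrowest peaks are thinner than a channel, by a factor of at most $L$. It makes no claim about fitting peaks with freely chosen centres and widths.

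## IV. CONCLUSIONS

For Gaussian peak dictionaries, $k$-NNSA can be solved to additive error $\varepsilon\|y\|_1$ without an exponential dependence on $k$ and without extra atoms. The remaining cost depends on the accuracy and the range of widths. Under ETH, the optimal power of $\ln(1/\varepsilon)$ in the exponent is 3 for unrestricted widths. It is $2+\gamma$ when $\ln\Gamma\le\ln^\gamma(1/\varepsilon)$, for fixed $0<\gamma\le1$.

These are worst-case bounds with large constants, and the algorithm has not been tested computationally. We leave open the optimal exponent for Cauchy peaks, where only the upper bound is proved here, and for Gaussian peaks of a single width.
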